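# Bike Spreading with the Optimal Ratio in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The operator of a dockless bike-sharing system can drop batches of bikes in $k$ zones and let the customers carry them around the city. Costa and Silvestri modeled the choice of these zones on a mobility graph with $n$ nodes and $m$ edges, where bikes diffuse for $\tau$ steps. They proved that a uniform and a threshold version of the problem are NP-complete, and gave a $(1-1/e)$-approximation for the uniform version in $O(n^3(k+\log\tau))$ time. We give a randomized algorithm for the uniform version with expected ratio $\alpha-\varepsilon$, where $\alpha=0.7731\ldots$, and expected running time $O(\varepsilon^{-2}m\tau\log n)$ for every $k$. It is NP-hard to improve the constant $\alpha$, and the running time is that of only $O(\varepsilon^{-2}\log n)$ simulations of the diffusion. The algorithm never builds the $\tau$-step transition matrix, which can be dense even for a sparse graph. It estimates the marginal gains of all nodes at once by sending inverse Gaussian noise backwards through the graph. We also show that the threshold version is NP-hard to approximate within a factor $n^{1-\varepsilon}$.

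## 1 Introduction

In a free-floating bike-sharing system, a ride can end anywhere in the service area. Such a system is useful only to people who find a bike nearby, so the operator wants bikes in every zone. Supplying all zones by van is expensive. Costa and Silvestri [7] proposed to supply only a few zones, called *seeds*, and to rely on ordinary rides for the rest.

Their *Bike Spreading* problem describes rides by a Markov chain with transition matrix $A$. It asks for the $k$ seeds that give the best distribution of bikes after $\tau$ steps. The uniform version, U-BS, maximizes the sum of the square roots of the final loads. The threshold version, T-BS, maximizes the number of zones whose load reaches a given value. Both are NP-complete, and the greedy algorithm approximates U-BS within $1-1/e\approx0.632$ in $O(n^3(k+\log\tau))$ time [7].

The literature on concave coverage points to a better ratio. If $P$ is a Poisson variable with mean 1, then

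$$\alpha=\mathbb E\sqrt P=\frac1e\sum_{j\ge1}\frac{\sqrt j}{j!}=0.7731\ldots$$

is the optimal ratio for the square-root objective on an explicit set system [2]. However, the algorithms for that problem [2, 9], like the one in [7], read the contribution of every candidate to every zone. In U-BS these contributions are the entries of $A^\tau$. Already for a bidirected star and $\tau=2$, there are $\Theta(n^2)$ nonzero entries and only $O(n)$ edges.

We show that the optimal ratio can be reached without reading these entries. A logarithmic number of matrix–vector products is enough.

| Algorithm for U-BS | Ratio | Time |
|---|---|---|
| Costa and Silvestri [7] | $0.632$ | $O(n^3(k+\log\tau))$ |
| This paper (in expectation) | $0.773-\varepsilon$ | $O(\varepsilon^{-2}m\tau\log n)$ |

The horizons of interest in [7] are $\tau\le5$. For constant $\tau$ and $\varepsilon$, our running time is within a logarithmic factor of the input size. In detail, our results are as follows.

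- In Section 4.1 we prove three limits. T-BS is NP-hard to approximate within a factor $n^{1-\varepsilon}$. U-BS inherits from [2] the NP-hardness of ratio $\alpha+\varepsilon$. Under the Strong Exponential Time Hypothesis (SETH), even computing the marginal gains of the first greedy iteration takes almost quadratic time.
- In Section 4.2 we prove the main result (Theorem 14 and Corollary 15): ratio $\alpha-\varepsilon$ from $O(\varepsilon^{-2}\log n)$ matrix–vector products, for every $k$. The theorem holds for any nonnegative matrix. For fixed $\varepsilon$, it therefore also improves the running time in [9] for square-root coverage by a factor of almost $n$.

The algorithm rests on three facts. First, a constant expected number of products gives unbiased, low-variance estimates of all marginal gains below a chosen scale. Second, $O(\log(n/\varepsilon))$ products find a partial solution after which all gains are $O(\mathrm{OPT}/k)$. Third, the value of this partial solution pays for the seeds it uses. The remaining seeds can then be chosen by a short stochastic ascent.

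## 2 Preliminaries

### 2.1 Fast Influence Maximization and sketches

For the Independent Cascade model, Borgs et al. [3] obtained ratio $1-1/e-\varepsilon$ in $O((m+n)k\varepsilon^{-2}\log n)$ time. Seddighin [19] and Zhang [23] recently removed the factor $k$. Spaeh et al. [20] obtained nearly linear time for observed cascades by combining a small number of adaptive rounds with Cohen's reachability sketches [5]. In these works the spread counts reachable nodes, whereas in U-BS it is a nonlinear function of fractional loads.

We also combine few rounds with a sketch, but we need a different sketch. Ours descends from Indyk's stable projections [11], Cohen's Laplace-transform sketches [6], and the correspondence between linear sketches and Lévy processes of Pettie and Wang [17]. We adapt the noise at each node to its current load, so that the sketch measures a marginal gain.

For $t>0$ and $y\ge0$, let $\mathrm{IG}(t,y)$ be the law of the first time at which a standard Brownian motion with drift $\sqrt{2y}$ reaches $t/\sqrt2$. For $y>0$ this is the inverse Gaussian law with mean $t/(2\sqrt y)$ and shape $t^2/2$. For $y=0$ it is the law of $t^2/(2\xi^2)$, with $\xi$ standard normal.

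**Fact 1** ([12, Section 3.5], [16]). *If $Z\sim\mathrm{IG}(t,y)$, then for every $a\ge0$*
$$\mathbb E\,e^{-aZ}=\exp\left(-t\left(\sqrt{y+a}-\sqrt y\right)\right).$$
*The variable $Z$ can be generated from one normal and one uniform variable with $O(1)$ arithmetic operations and square roots.*

### 2.2 Approximating concave coverage

In *square-root coverage* we are given sets $T_1,\dots,T_r\subseteq\{1,\dots,h\}$ and an integer $k\le r$. We must choose a set $I$ of $k$ indices maximizing
$$C(I)=\sum_{a=1}^h\sqrt{|\{i\in I:a\in T_i\}|}.$$
Barman, Fawzi and Fermé gave an $\alpha$-approximation by linear programming and proved a matching lower bound.

**Theorem 2** ([2, Theorem 4 and Proposition B.3]). *For every constant $\varepsilon>0$, it is NP-hard to approximate square-root coverage with ratio $\alpha+\varepsilon$.*

For $n$ sets of total size $m$, Fahrbach, Liaee and Zadimoghaddam [9] reach ratio $\alpha-\varepsilon$ in $O((m+n\log n)\,n\sqrt{\log n}/\varepsilon)$ time. Both [2] and [9] also treat other concave functions. The decoupling inequality of Makarychev and Sviridenko [15] implies that independent rounding loses at most the same factor $\alpha$ on the square root of a sum with arbitrary nonnegative weights. Thus the constant $\alpha$ is not new. Our contribution is to attain it with logarithmically many products with an implicit matrix.

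We use several other known ideas, and prove the versions we need:

- concave Poisson relaxations [8], and stochastic gradient methods for coverage [13];
- the elimination of large marginal gains by sampling [14] or by a preliminary phase [4];
- unbiased estimation by random truncation of a series [18];
- multiplicative updates with an entropic projection [10];
- pairwise dependent rounding [21].

## 3 The Bike Spreading problem

We use the model of [7]. The input is a directed graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges, and positive integers $k\le n$, $L$ and $\tau$. Each edge $(u,v)$ has a probability $A_{uv}$, and the probabilities leaving each node sum to 1. Self-loops are allowed, and $m\ge n$.

Let $M=A^\tau$. A solution is a set $S$ of $k$ nodes, each of which starts with $L$ bikes. The final load of node $v$ is $L\sum_{u\in S}M_{uv}$.

**T-BS version.** Given also $\gamma>0$, maximize the number of nodes with final load at least $\gamma$.

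**U-BS version.** Maximize the sum of the square roots of the final loads. Here $L$ only scales the objective, so we set $L=1$. For $z\in\mathbb R_{\ge0}^V$ and $y=M^\top z$, define
$$f(z)=\sum_v\sqrt{y_v},\qquad \Delta_u(z)=\sum_v\left(\sqrt{y_v+M_{uv}}-\sqrt{y_v}\right).$$
We identify a set $S$ with its indicator vector $\mathbf 1_S$ and write $\mathrm{OPT}=\max_{|S|=k}f(S)$. For $u\notin S$, the *gain* $\Delta_u(S)$ equals $f(S\cup\{u\})-f(S)$.

A *product* is the computation of $Mz$ or $M^\top z$ for one vector $z$. It takes $O(m\tau)$ time, by $\tau$ multiplications with $A$ or $A^\top$. As in [7], running times count operations on real numbers. We charge unit cost for arithmetic, comparisons, square roots, exponentials, logarithms, and drawing a uniform or normal variable.

**Lemma 3.**

(a) *$\Delta_u(z)$ is nonnegative and nonincreasing in $z$. In particular, $f$ is monotone and submodular on sets.*

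(b) *$f(S)\le\max\{1,|S|/k\}\,\mathrm{OPT}$ for every $S\subseteq V$.*

(c) *If $\theta\ge0$ and $\Delta_u(S)\le\theta$ for all $u\notin S$, then $\mathrm{OPT}\le f(S)+k\theta$.*

*Proof.* Part (a) holds because the square root is increasing and concave.

Part (b) follows from monotonicity when $|S|\le k$. Otherwise, insert the nodes of $S$ one at a time and keep the $k$ nodes with the largest gains. These gains sum to at least $kf(S)/|S|$, and omitting the other nodes can only increase them.

For (c), add an optimal solution to $S$ one node at a time. ∎

## 4 Theoretical analysis

We first establish what an efficient algorithm cannot do, and then give our algorithm.

### 4.1 Hardness

Each graph built in this subsection has a *sink*. Any outgoing probability that we do not assign explicitly goes to the sink.

**Theorem 4.** *For every constant $\varepsilon\in(0,1)$, it is NP-hard to approximate T-BS with ratio $n^{-(1-\varepsilon)}$, even for $\tau=1$.*

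*Proof.* We encode independent sets by linear inequalities, following the idea of Amaldi and Kann [1] for feasible subsystems. Let $Q$ be a graph on $\{1,\dots,h\}$. Create nodes $c_1,\dots,c_{2h}$, nodes $d_1,\dots,d_h$ and the sink. Set $k=h$, $L=2h$ and $\gamma=h+1$. Node $c_i$ moves to $d_j$ with probability $a_{ij}/L$, where
$$a_{ij}=\begin{cases}2&\text{if }i=j,\\0&\text{if }i\le h\text{ and }i\text{ is adjacent to }j\text{ in }Q,\\1&\text{otherwise.}\end{cases}$$
These are valid probabilities because $\sum_ja_{ij}\le h+1\le L$.

Node $d_j$ reaches the threshold if and only if $c_j$ is a seed and each of the other $h-1$ seeds sends it one bike. Hence the indices of such nodes form an independent set. The only other node with positive load is the sink. A solution of value $\sigma$ therefore yields an independent set of size at least $\max\{1,\sigma-1\}\ge\sigma/2$.

Conversely, let $I$ be independent. The seeds $c_i$ with $i\in I$, together with $h-|I|$ nodes $c_i$ with $i>h$, have value at least $|I|$.

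Since $n=3h+1$, the stated ratio would approximate the maximum independent set within a factor $h^{1-\varepsilon/2}$ for large $h$. This is NP-hard [24]. ∎

The exponent is optimal. Ratio $1/n$ is obtained by trying, for each $v$, the $k$ nodes $u$ with the largest $M_{uv}$.

**Theorem 5.** *For every constant $\varepsilon>0$, it is NP-hard to approximate U-BS with ratio $\alpha+\varepsilon$, even for $\tau=1$.*

*Proof.* Take an instance of square-root coverage. We may assume that some set is nonempty, so the optimum $C^*$ is at least 1. Let $\beta=\lceil2k/\varepsilon\rceil$. Create a node $c_i$ for each set $T_i$, $h\beta^2$ copies of each of the $h$ elements, and the sink. Node $c_i$ moves to each copy of each element of $T_i$ with probability $(h\beta)^{-2}$.

For a solution $S$, let $I=\{i:c_i\in S\}$. The copies contribute exactly $\beta C(I)$ to $f(S)$, and the sink contributes at most $\sqrt k$. In particular, $\mathrm{OPT}\ge\beta C^*$. If $f(S)\ge(\alpha+\varepsilon)\mathrm{OPT}$, then
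$$C(I)\ge(\alpha+\varepsilon)C^*-\sqrt k/\beta\ge(\alpha+\varepsilon/2)C^*.$$
Extend $I$ to $k$ indices and apply Theorem 2. ∎

The next result explains why our algorithm estimates gains instead of computing them. In the Orthogonal Vectors problem we are given sets $X,Y$ of $h$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2h\rceil$. We must decide whether some $a\in X$ and $b\in Y$ are orthogonal. SETH excludes $h^{2-\Omega(1)}$ time for this problem on a word RAM [22].

**Proposition 6.** *Suppose that for some constant $\varepsilon\in(0,1)$ and $\tau=2$, all gains $\Delta_u(\emptyset)$ can be computed within additive error $n^{-2}$ in $O(m^{2-\varepsilon})$ time. Then Orthogonal Vectors can be solved in $O(h^{2-\varepsilon/2})$ time.*

*Proof.* Extend each $b\in Y$ with a new coordinate equal to 1. Extend each $a\in X$ in two ways: to $a'$ with new coordinate $0$, and to $a''$ with new coordinate $h^{-2}$. Create a node for every extended vector, a node for each of the $d+1$ coordinates, and the sink.

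An extended vector $\hat a$ from $X$ moves to coordinate $i$ with probability $\hat a_i/(d+1)$. Coordinate $i$ moves to an extended vector $\hat b$ from $Y$ with probability $\hat b_i/h$. Then $n=\Theta(h)$ and $m=O(hd)$.

One product gives the sink's term in every gain. After subtracting these terms, $\Delta_{a''}(\emptyset)-\Delta_{a'}(\emptyset)$ becomes
$$\kappa\sum_{b\in Y}\left(\sqrt{\langle a,b\rangle+h^{-2}}-\sqrt{\langle a,b\rangle}\right),\qquad\kappa=\frac1{\sqrt{h(d+1)}}.$$
This is at least $\kappa/h$ if $a$ is orthogonal to some $b$, and at most $\kappa/(2h)$ otherwise. Since $n^{-2}=o(\kappa/h)$, the two cases can be distinguished. ∎

### 4.2 Approximation algorithm

From now on, $M$ may be any nonzero nonnegative matrix with $n\ge2$ rows, indexed by $u\in V$, and $n'$ columns, indexed by $v$. The definitions of $f$, $\Delta_u$ and $\mathrm{OPT}$, and the proof of Lemma 3, are unchanged. Fix $\varepsilon\in(0,1)$ and set
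$$\eta=\varepsilon/7,\qquad\delta=\eta/n.$$
Every call to a procedure uses fresh randomness.

#### Estimating all gains at once

The basic procedure runs the diffusion forward to find the loads. It then runs the diffusion backward on noise adapted to those loads.

```
probe(z, t)
  y = Mᵀ z
  draw Z_v from IG(t, y_v), independently for every v
  return b, where b_u = 1 − exp(−(MZ)_u)
```

**Lemma 7.** *The procedure `probe` uses two products. It returns $b\in[0,1]^V$ such that, for every $u$,*
$$\mathbb E\,b_u=1-e^{-t\Delta_u(z)}\le t\Delta_u(z).$$

*Proof.* By independence and Fact 1,
$$\mathbb E\,e^{-(MZ)_u}=\prod_v\exp\left(-t\left(\sqrt{y_v+M_{uv}}-\sqrt{y_v}\right)\right)=e^{-t\Delta_u(z)}.\qquad∎$$

We remove the bias with the series $-\ln(1-p)=\sum_{j\ge1}p^j/j$. The procedure `gain`$(z,t)$ draws an integer $J\ge1$ with $\Pr[J\ge j]=2^{1-j}$. It obtains $b^1,\dots,b^J$ from independent calls to `probe`$(z,t)$, and returns the vector
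$$g_u=\sum_{j=1}^J\frac{2^{j-1}}j\prod_{i=1}^jb^i_u .$$

**Lemma 8.** *The procedure `gain` uses four products in expectation. Its output is nonnegative and satisfies $\mathbb E\,g_u=t\Delta_u(z)$. If $t\Delta_u(z)\le1/8$, then also $\mathbb E\,g_u^2\le4t\Delta_u(z)$.*

*Proof.* The cost follows from $\mathbb EJ=2$. Let $p=1-e^{-t\Delta_u(z)}$, and let $X_j$ be the $j$-th summand of $g_u$, with $X_j=0$ for $j>J$. Then $\mathbb EX_j=p^j/j$, so $\mathbb E g_u=-\ln(1-p)=t\Delta_u(z)$.

If $t\Delta_u(z)\le1/8$, then $p\le1/8$. Since $(b_u^i)^2\le b_u^i$, we have $\mathbb EX_j^2\le2^{j-1}p^j\le4^{1-j}p$. Minkowski's inequality gives
$$\sqrt{\mathbb Eg_u^2}\le\sum_{j\ge1}2^{1-j}\sqrt p=2\sqrt p\le2\sqrt{t\Delta_u(z)}.\qquad∎$$

Different coordinates of $b$ or $g$ can be correlated. We never need them to be independent.

#### Removing the large gains

The second-moment bound requires small gains. The next procedure builds a set after which all remaining gains are small. A node whose gain stays large sees its weight grow until it is selected. The parameter $H\ge16$ trades the number of rounds against the size of the set.

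```
prune(t, H)
  S = ∅;  w_u = δ/n for every u
  repeat r = 1 + ⌈4 log_H(n/δ)⌉ times
    add each u ∉ S to S, independently with probability min{1, w_u}
    b = probe(S, t)
    w_u = w_u · (1/2 + H b_u) for every u
  return S
```

We say that the call *succeeds* if its output satisfies $\Delta_u(S)\le(\ln H)/t$ for all $u\notin S$.

**Lemma 9.** *The procedure `prune` succeeds with probability at least $1-\delta$. Its output satisfies*
$$\mathbb E|S|\le2\delta+2Ht\,\mathbb Ef(S).\tag{1}$$

*Proof.* Let $w^i$ be the weights at the start of round $i$, let $S_i$ be the set after the insertions of that round, and let $b^i$ be the probe of that round. Put $S_0=\emptyset$. Note that $u\notin S_i$ implies $w_u^i<1$.

*Success probability.* Fix $u$. Let $B_i$ be the event that $u\notin S_i$ and $\Delta_u(S_i)>(\ln H)/t$. By Lemma 3(a), $B_{i+1}\subseteq B_i$. Hence $X_i=\mathbf 1[B_i]/w_u^i$ satisfies
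$$X_{i+1}\le\frac{X_i}{1/2+Hb_u^i}\le X_i\left(2(1-b_u^i)+\frac1H\right).$$
The second inequality bounds a convex function on $[0,1]$ by its chord.

Condition on everything that precedes the $i$-th probe, which determines $X_i$. On $B_i$, Lemma 7 bounds the conditional expectation of $1-b_u^i$ by $1/H$. Therefore
$$\mathbb EX_{i+1}\le(3/H)\,\mathbb EX_i\le H^{-1/2}\,\mathbb EX_i.$$
Since $X_r\ge1$ on $B_r$,
$$\Pr[B_r]\le\mathbb EX_r\le(n/\delta)H^{-(r-1)/2}\le\delta/n.$$
A union bound over $u$ proves the first claim.

*Size.* Let $\pi_u^i=\min\{1,w_u^i\}$ for $u\notin S_{i-1}$, and $\pi_u^i=0$ otherwise. Put $W_i=\mathbb E\sum_u\pi_u^i$. Then $W_1=\delta$ and $\mathbb E|S|=\sum_{i=1}^rW_i$.

By submodularity,
$$f(S_i)-f(S_{i-1})\ge\sum_{u\in S_i\setminus S_{i-1}}\Delta_u(S_i\setminus\{u\}).$$
Given the previous rounds, $S_i\setminus\{u\}$ is independent of the decision to insert $u$. It follows that
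$$\mathbb E[f(S_i)-f(S_{i-1})]\ge\mathbb E\sum_u\pi_u^i\Delta_u(S_i\setminus\{u\})\ge\mathbb E\sum_{u\notin S_i}\pi_u^i\Delta_u(S_i).$$

We have $\pi_u^{i+1}=0$ for $u\in S_i$, and $\pi_u^{i+1}\le\pi_u^i(1/2+Hb_u^i)$ for $u\notin S_i$. Lemma 7 and the last display give
$$W_{i+1}\le W_i/2+Ht\,\mathbb E[f(S_i)-f(S_{i-1})].$$
Summing over $i<r$ yields $\mathbb E|S|\le\delta+\mathbb E|S|/2+Ht\,\mathbb Ef(S)$, which is (1). ∎

#### Estimating the optimum

We want to take $t$ of order $k/\mathrm{OPT}$, so we need an estimate of $\mathrm{OPT}$. We refine a crude upper bound by calls to `prune` whose costs grow geometrically. Let $H_j=16^{(5/4)^j}$, and let $q\ge0$ be the least integer with $H_q\ge n$. Since $H_j\ge2^j$, we have $q\le n$.

```
estimate()
  Λ = f(V)
  for j = q−1 down to 0
    S = prune(k H_j² / (4Λ), H_j)
    Λ = min{Λ, f(S) + Λ/H_j}
  return Λ
```

**Lemma 10.** *The procedure `estimate` uses $O(\log(n/\delta))$ products. Its output is positive and satisfies $\Pr[\Lambda<\mathrm{OPT}]\le\eta$ and $\mathbb E\Lambda\le2^{13}\,\mathrm{OPT}$.*

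*Proof.* Positivity holds initially and is preserved by each update. For $j<q$ we have $H_j<n$, so iteration $j$ uses $O(\log(n/\delta)/\log H_j)$ products. These bounds form a geometric series with sum $O(\log(n/\delta))$.

Consider one iteration, with $H=H_j$ and $t=kH^2/(4\Lambda)$, and let $\Lambda'$ be the updated estimate. If `prune` succeeds, then Lemma 3(c) and $4\ln H\le H$ give
$$\mathrm{OPT}\le f(S)+\frac{4\Lambda\ln H}{H^2}\le f(S)+\frac\Lambda H.$$
Initially $\Lambda\ge\mathrm{OPT}$. So this inequality holds at the end, except with probability at most $q\delta\le\eta$.

We claim that in every iteration
$$\mathbb E[\Lambda'\mid\Lambda]\le H^3\,\mathrm{OPT}+\Lambda/H.\tag{2}$$
If $\Lambda\le H^3\mathrm{OPT}$, this follows from $\Lambda'\le\Lambda$. Otherwise $2Ht\,\mathrm{OPT}/k\le1/2$. Conditionally on $\Lambda$, Lemma 3(b) and (1) then give
$$\mathbb Ef(S)\le(1+\mathbb E|S|/k)\,\mathrm{OPT}\le2\,\mathrm{OPT}+\mathbb Ef(S)/2.$$
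Thus $\mathbb Ef(S)\le4\,\mathrm{OPT}$, which proves (2).

By Lemma 3(b), the initial estimate is at most $n\,\mathrm{OPT}\le2H_q^3\,\mathrm{OPT}$. Suppose that $\mathbb E\Lambda\le2H_{j+1}^3\mathrm{OPT}$ before iteration $j$. By (2), $H_{j+1}=H_j^{5/4}$ and $H_j^{1/4}\ge2$,
$$\mathbb E\Lambda'\le\left(H_j^3+2H_j^{11/4}\right)\mathrm{OPT}\le2H_j^3\,\mathrm{OPT}.$$
By induction, the output has expectation at most $2\cdot16^3\,\mathrm{OPT}$. ∎

#### A concave relaxation

Fix a set $S$ with $|S|<k$. Let $U=V\setminus S$, $k'=k-|S|$, and
$$K=\Big\{x\in[0,1]^U:\sum_ux_u=k'\Big\}.$$
For $x\in\mathbb R_{\ge0}^U$, let $N(x)$ be a vector that is zero on $S$ and has independent Poisson coordinates with means $x_u$ on $U$. Define
$$F(x)=\mathbb E\,f(\mathbf 1_S+N(x)),\qquad D_u(x)=\mathbb E\,\Delta_u(\mathbf 1_S+N(x))\quad(u\in U).$$

**Lemma 11.**

(a) *$F$ is nonnegative, nondecreasing and concave. In particular, $F(\beta x)\ge\beta F(x)$ for $\beta\in[0,1]$.*

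(b) *$F(x')-F(x)\le\langle D(x),x'-x\rangle$ for all $x,x'\ge0$.*

(c) *Given $x\in K$, one can draw in $O(n)$ time a set $R\supseteq S$ with $|R|=k$ and $\mathbb Ef(R)\ge F(x)$.*

*Proof.* For $a\ge0$ we have
$$\sqrt a=\int_0^\infty(1-e^{-sa})\,\mu(ds),\qquad\mu(ds)=\frac{ds}{2\sqrt\pi\,s^{3/2}}.$$
Let $y=M^\top\mathbf 1_S$, and let $p^{v,s}\in[0,1]^U$ have coordinates $1-e^{-sM_{uv}}$. The Laplace transform of the Poisson law and Tonelli's theorem give
$$F(x)=\sum_v\int\left(1-e^{-sy_v-\langle p^{v,s},x\rangle}\right)\mu(ds),\tag{3}$$
$$D_u(x)=\sum_v\int p_u^{v,s}\,e^{-sy_v-\langle p^{v,s},x\rangle}\,\mu(ds).$$
Each integrand in (3) is nonnegative, nondecreasing and concave in $x$, which proves (a). Its gradient is the integrand of $D$, so integrating its tangent inequality proves (b).

For (c), repeatedly take two fractional coordinates $x_u,x_{u'}$ and replace them by $x_u+\zeta$ and $x_{u'}-\zeta$. Here $\zeta$ equals either $\min\{1-x_u,x_{u'}\}$ or $-\min\{x_u,1-x_{u'}\}$, with probabilities chosen so that $\mathbb E\zeta=0$. Each step makes a coordinate integral and preserves the sum $k'$. After at most $n$ steps we obtain $X\in\{0,1\}^U$ with $k'$ ones. Let $R$ be the union of $S$ and the support of $X$.

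For any $p\in[0,1]^U$, one step changes $(1-p_ux_u)(1-p_{u'}x_{u'})$ by $-p_up_{u'}\mathbb E\zeta^2\le0$ in expectation. The corresponding factors for the other coordinates are nonnegative and unchanged. Hence, for the original $x$,
$$\mathbb E\prod_u(1-p_uX_u)\le\prod_u(1-p_ux_u)\le e^{-\langle p,x\rangle}.$$
For $p=p^{v,s}$, the product on the left is $\exp(-s\sum_uM_{uv}X_u)$. Comparing the integral representation of $f(R)$ with (3) gives $\mathbb Ef(R)\ge F(x)$. ∎

The next lemma weighs the value of $S$ against the seeds it consumes. For a set $S$ of any size, put
$$\Phi(S)=\alpha\,\mathrm{OPT}+(1-\alpha)f(S)-\frac{|S|}k\,\mathrm{OPT}.$$

**Lemma 12.** *If $|S|<k$, then $\max_{x\in K}F(x)\ge\Phi(S)$. If $|S|\ge k$, then $\Phi(S)\le0$. In both cases $\Phi(S)\le\mathrm{OPT}$.*

*Proof.* Let $\rho=|S|/k$. By Lemma 3(b), $\Phi(S)\le\alpha(1-\rho)\mathrm{OPT}\le0$ when $\rho\ge1$, and $\Phi(S)\le\mathrm{OPT}$ when $\rho<1$. It remains to prove the first claim.

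For $y,c\ge0$ and every integer $j\ge0$,
$$\sqrt{y+cj}-\sqrt y\ge\sqrt j\left(\sqrt{y+c}-\sqrt y\right).\tag{4}$$
This is trivial for $j=0$. For $j\ge1$, the left side equals $\sqrt j\,(\sqrt{y/j+c}-\sqrt{y/j})$, and the increment in parentheses is at least the increment at $y$.

Let $O$ be an optimal solution and $N=N(\mathbf 1_{O\setminus S})$. Fix a column $v$, and put $y=\sum_{u\in S}M_{uv}$ and $c=\sum_{u\in O\setminus S}M_{uv}$. If $c>0$, then concavity, (4) and $\mathbb E\sqrt{N_u}=\alpha$ give
$$\mathbb E\sqrt{y+\sum_{u\in O\setminus S}M_{uv}N_u}\ \ge\sum_{u\in O\setminus S}\frac{M_{uv}}c\,\mathbb E\sqrt{y+cN_u}\ \ge\ \alpha\sqrt{y+c}+(1-\alpha)\sqrt y.$$
If $c=0$, the first and last expressions are equal. Summing over $v$ and using $f(S\cup O)\ge\mathrm{OPT}$, we get
$$F(\mathbf 1_{O\setminus S})\ge\alpha\,\mathrm{OPT}+(1-\alpha)f(S).$$

The coordinates of $(1-\rho)\mathbf 1_{O\setminus S}$ sum to at most $k'$, and $k'\le|U|$. So some $x\in K$ dominates this vector. By Lemma 11(a),
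$$F(x)\ge(1-\rho)\big[\alpha\,\mathrm{OPT}+(1-\alpha)f(S)\big].$$
The bracket is at most $\mathrm{OPT}$, so $F(x)\ge\Phi(S)$. ∎

#### Maximizing the relaxation

```
ascend(S, t, T)
  x¹_u = k′/|U| for every u in U
  for i = 1 to T
    draw N(xⁱ) and let g = gain(1_S + N(xⁱ), t)
    w_u = xⁱ_u · (1 + η g_u) for every u in U
    find c > 0 such that Σ_u min{1, c w_u} = k′
    xⁱ⁺¹_u = min{1, c w_u} for every u in U
  return (x¹ + … + x^T)/T
```

The function $c\mapsto\sum_u\min\{1,cw_u\}$ is continuous and grows from $0$ to $|U|\ge k'$, so a suitable $c$ exists. To find it, evaluate the function at the median of the remaining breakpoints $1/w_u$. Half of the remaining terms are then known to be constant or linear on the search interval, and they can be merged. The search thus takes $O(n)$ time. Drawing $N(x^i)$ by inversion takes $O(n)$ expected time, because all means are at most 1.

**Lemma 13.** *Suppose that $t\Delta_u(S)\le1/8$ for all $u\in U$. Then `ascend` returns $\bar x\in K$ with*
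$$\mathbb EF(\bar x)\ge(1-2\eta)\max_{x\in K}F(x)-\frac{k\ln n}{\eta tT}.$$

*Proof.* All iterates lie in $K$ and have positive coordinates. Let $x^*$ maximize $F$ over $K$.

Consider one iteration. Write $x=x^i$, $x'=x^{i+1}$ and $\lambda_u=\ln(x'_u/w_u)$. We have $\lambda_u\le\ln c$, with equality unless $x'_u=1$. Since $x^*$ and $x'$ have the same sum and $x^*_u\le1$,
$$\sum_u(x_u^*-x'_u)\lambda_u=\sum_u(x_u^*-x'_u)(\lambda_u-\ln c)\ge0.$$
Together with $\ln s\ge1-1/s$, this gives
$$\sum_ux_u^*\lambda_u\ge\sum_ux'_u\lambda_u\ge\sum_u(x'_u-w_u)=-\eta\langle g,x\rangle.$$
Using $\ln(1+s)\ge s-s^2/2$ for $s\ge0$, we obtain
$$\sum_ux_u^*\ln\frac{x'_u}{x_u}\ \ge\ \eta\sum_ux_u^*\left(g_u-\frac\eta2g_u^2\right)-\eta\langle g,x\rangle.\tag{5}$$

By Lemma 3(a), $t\Delta_u(\mathbf 1_S+N(x))\le1/8$ for every $u\in U$ and every outcome of $N(x)$. Lemma 8 therefore gives $\mathbb E[g_u\mid x]=tD_u(x)$ and $\mathbb E[g_u^2\mid x]\le4tD_u(x)$. The conditional expectation of the right side of (5) is thus at least
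$$\eta t\,\langle D(x),(1-2\eta)x^*-x\rangle\ \ge\ \eta t\,\big((1-2\eta)F(x^*)-F(x)\big),$$
where the inequality uses parts (b) and (a) of Lemma 11.

Over the $T$ iterations, the left sides of (5) sum to $\sum_ux_u^*\ln(x_u^{T+1}/x_u^1)$. This is at most $k\ln n$, because $x_u^{T+1}\le1$ and $x_u^1\ge1/n$. Hence
$$k\ln n\ge\eta t\sum_{i=1}^T\big((1-2\eta)F(x^*)-\mathbb EF(x^i)\big).$$
The claim follows from the concavity of $F$. ∎

#### The complete algorithm

```
spread()
  Λ = estimate();  t = k/(160Λ)
  S = prune(t, 16)
  if |S| ≥ k, return any k nodes of S
  x = ascend(S, t/24, ⌈2²⁵ η⁻² ln n⌉)
  return the set R obtained from x by Lemma 11(c)
```

**Theorem 14.** *Let $M$ be a nonzero nonnegative $n\times n'$ matrix with $n\ge2$, let $1\le k\le n$, and let $\varepsilon\in(0,1)$. The algorithm `spread` returns a set $R$ of exactly $k$ rows with*
$$\mathbb Ef(R)\ge(\alpha-\varepsilon)\,\mathrm{OPT}.$$
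*It accesses $M$ only through products. In expectation, it uses $O(\varepsilon^{-2}\log n)$ products and $O(\varepsilon^{-2}(n+n')\log n)$ additional time.*

*Proof.* The calls to `estimate` and `prune` use $O(\log(n/\delta))=O(\log(n/\varepsilon))$ products. By Lemma 8, `ascend` uses $O(\varepsilon^{-2}\log n)$ products in expectation. Each product is accompanied by $O(n+n')$ other operations in expectation. This proves the cost bounds.

For the ratio, first condition on $\Lambda$ and $S$. These determine whether the last call to `prune` succeeds. We claim that
$$\mathbb E[f(R)\mid\Lambda,S]\ge\Phi(S)-2\eta\,\mathrm{OPT}-2^{-13}\eta\Lambda-\mathrm{OPT}\cdot\mathbf 1[\text{the call fails}].\tag{6}$$
If the call fails or $|S|\ge k$, the right side is nonpositive by Lemma 12, and (6) holds.

Otherwise, $(t/24)\Delta_u(S)\le(\ln16)/24<1/8$ for all $u\notin S$. So Lemma 13 applies with scale $t/24$ and $T=\lceil2^{25}\eta^{-2}\ln n\rceil$. Its error term is
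$$\frac{24k\ln n}{\eta tT}=\frac{3840\,\Lambda\ln n}{\eta T}\le2^{-13}\eta\Lambda.$$
Lemmas 11(c), 12 and 13 give $\mathbb E[f(R)\mid\Lambda,S]\ge(1-2\eta)\Phi(S)-2^{-13}\eta\Lambda$. Since $\Phi(S)\le\mathrm{OPT}$, this proves (6).

Next, condition only on $\Lambda$, and suppose that $\Lambda\ge\mathrm{OPT}$. By (1) with $H=16$,
$$\frac{\mathrm{OPT}}k\,\mathbb E[|S|\mid\Lambda]\le2\delta\,\mathrm{OPT}+\frac15\,\mathbb E[f(S)\mid\Lambda].$$
Because $1-\alpha>1/5$, it follows that
$$\mathbb E[\Phi(S)\mid\Lambda]\ge(\alpha-2\delta)\,\mathrm{OPT}.$$
The call fails with conditional probability at most $\delta$, and $\delta\le\eta$. Hence (6) implies
$$\mathbb E[f(R)\mid\Lambda]\ge(\alpha-5\eta)\,\mathrm{OPT}-2^{-13}\eta\Lambda-\mathrm{OPT}\cdot\mathbf 1[\Lambda<\mathrm{OPT}].$$
This inequality also holds when $\Lambda<\mathrm{OPT}$, since its right side is then negative. Taking expectations and applying Lemma 10 gives $\mathbb Ef(R)\ge(\alpha-7\eta)\mathrm{OPT}=(\alpha-\varepsilon)\mathrm{OPT}$. ∎

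**Corollary 15.** *For every $k$, U-BS can be approximated with expected ratio $\alpha-\varepsilon$ in expected time*
$$O\left(\min\left\{\varepsilon^{-2}m\tau\log n,\ \ n^3\log(2\tau)+\varepsilon^{-2}n^2\log n\right\}\right).$$
*Square-root coverage with $n$ sets of total size $m$ can be approximated with the same expected ratio in $O(\varepsilon^{-2}(m+n)\log n)$ expected time. In both cases, the ratio can be guaranteed with probability $1-\beta$, for $\beta\in(0,1/2]$, at the cost of a factor $O(\varepsilon^{-1}\log(1/\beta))$ in time.*

*Proof.* For U-BS, a product takes $O(m\tau)$ time on the graph. Alternatively, it takes $O(n^2)$ time after computing $A^\tau$ by repeated squaring. For square-root coverage, let $M$ be the incidence matrix without its zero columns. A product then takes $O(m+n)$ time.

For the last claim, run the algorithm with accuracy $\varepsilon/2$. Since $f(R)\le\mathrm{OPT}$, each run has $f(R)\ge(\alpha-\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/2$. Perform $\lceil2\varepsilon^{-1}\ln(1/\beta)\rceil$ independent runs, evaluate each output with one product, and keep the best. ∎

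By Theorem 5 and the same repetition argument, no randomized polynomial-time algorithm achieves a constant ratio above $\alpha$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

For any fixed accuracy, seeds for U-BS can be chosen with the best possible approximation ratio at only a logarithmic factor more than the cost of simulating one seed set. Since Theorem 14 needs only matrix–vector products, it also covers transition probabilities that change from step to step, such as a morning flow followed by an evening flow. For T-BS, the trivial ratio $1/n$ is essentially optimal.

Our analysis is in the unit-cost model, its constants are large and have not been optimized, and we have not evaluated the algorithm experimentally. Two theoretical questions remain: whether a deterministic algorithm can reach the same bounds, and whether the dependence on $\tau$ can be made polylogarithmic while the time stays nearly linear in $m$.
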